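\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Psat}{P_{\mathrm{sat}}}
\newcommand{\cG}{\mathcal{G}}

\title{Electric vehicle charging: saturation under non-idling schedules\\
is insensitive up to a factor $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a parking lot with Poisson arrivals, $K$ spaces, and enough power to
charge $M$ vehicles at full rate. Parking times and energy demands are generally
distributed and may be dependent. For every non-idling schedule, the stationary
probability that the power limit is reached lies between an explicit formula,
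which depends on the traffic only through two mean loads, and $e$ times that
formula. The constant $e$ is best possible: when spaces and power are both
critically loaded, we find the exact limits of the smallest and the largest
saturation probability. As a special case, the Erlang C formula gives the delay
probability of every stable $M/G/n$ queue to within a factor $e$. The bound
extends, with a shift in the level, to unequal chargers and to many lots behind
one linear voltage constraint. For independent exponential times, we also show
that spaces and power are complements with diminishing returns.
\end{abstract}

\section{Introduction}
A charging lot for electric vehicles (EVs) can run out of spaces, and it can run
out of power. Both have to be bought long before much is known about the drivers
or about the software that will schedule them. For spaces this does not matter,
because the Erlang loss formula depends on the parking times only through their
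mean. In this paper we ask whether a formula of the same kind exists for power.

The model is due to Aveklouris, Nakahira, Vlasiou and Zwart \cite{ANVZ}, who
proposed it for investment decisions. For exponential times and equal sharing of
power, they give bounds and fluid and diffusion approximations; proofs appear in
\cite{AVZbounds}. They name two things that are missing: a good description of
the steady state under critical load, and results for general, dependent parking
times and demands. Fluid models with general distributions were later developed
for networks in \cite{AVZnet,AVZfluid}, and for last-come-first-served charging
in \cite{GPF}. In \cite{LZZ}, an index rule in overload is compared with a
decoupled system, which gives errors of order $n^{-1/2}$ at scale $n$. These
results treat particular families of rules, and a fluid approximation does not
say how often a well-dimensioned lot reaches its power limit.

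The question is already difficult when no EV leaves early. For processor sharing
and balanced fairness, reversibility gives insensitive formulas and bounds
\cite{BP,BR}. Charging in order of arrival gives the $M/G/n$ queue, whose delay
probability is not insensitive but is routinely approximated by the Erlang C
formula. The infinite-server queue provides a classical lower bound. The closest
upper bounds we know are those of Goldberg \cite{Goldberg}, who proves decay of
order $\exp(-c\beta^2)$ in the spare capacity $\beta$ of the Halfin--Whitt limit,
with $c$ depending on the distributions, and the explicit bounds of Li and
Goldberg \cite{LG}. Both allow renewal arrivals and assume more than two moments.
Neither determines the delay probability up to a constant factor.

We show that for Poisson arrivals the lot with unlimited power gives an upper
bound as well as a lower bound, and that the two differ by a factor $e$. This
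holds for all sizes, loads, distributions and non-idling schedules
(Theorem~\ref{T:main}). The upper bound has a short proof. An energy balance
shows that the power drawn is below the uncontrolled load in increasing convex
order, and log-concavity turns this into a comparison of tails. The second step
is an idea from the theory of concentration inequalities, due to Pinelis
\cite{Pinelis} and Bentkus \cite{Bentkus}. We then construct schedules which show
that, in the critical regime of \cite{ANVZ}, the energy balance is the
\emph{only} restriction on how often the lot can be saturated
(Theorem~\ref{T:range}). This yields the exact worst-case square-root rule for
dimensioning power.

\section{Model description}\label{S:model}
EVs arrive according to a Poisson process of rate $\lambda$ at a lot with
$K\in\{1,2,\ldots,\infty\}$ spaces. An EV that finds no free space is lost. An
admitted EV stays for its parking time $B>0$, whether or not it gets charged, and
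it needs $D\ge0$ time units of charging at the full rate $1$. The pairs $(B,D)$
are i.i.d., with an arbitrary joint law. The offered parking load and charging
load are
\[
a=\lambda\,\E[B],\qquad \rho=\lambda\,\E[B\wedge D].
\]
We assume that $0<\rho\le a<\infty$. In Theorem~\ref{T:main} with $K=\infty$, we
only need $\rho<\infty$, and $B=\infty$ is allowed.

Let $Q(t)$ be the number of parked EVs and $U(t)$ the number of those that are
not fully charged. A \emph{schedule} gives each uncharged EV a rate in $[0,1]$,
measurably in time. It is \emph{non-idling} if the total rate equals
\[
X(t)=\min\{U(t),M\},
\]
where $M>0$ is the power limit. Equal sharing, which gives each uncharged EV the
rate $\min\{1,M/U(t)\}$, is an example. So are order of arrival, earliest
deadline first and least laxity first. A schedule may be randomized and may even
use the future. We call it \emph{non-anticipating} if it uses only a clock and
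the data $(B,D)$ of the EVs that have arrived.

We work in steady state. This means that the arrivals, marked with $(B,D)$ and
with their charging rates, form a stationary marked point process. We write
$Q,U,X$ for the values at time $0$. The \emph{saturation probability} is
\[
\Psat=\Prob(X=M)=\Prob(U\ge M).
\]

The \emph{uncontrolled load} $N(t)$ is the number of admitted EVs that arrived
less than their own $B\wedge D$ time units before $t$. This is the power that the
lot would draw if there were no limit. We recall the insensitivity theorem for
the Erlang loss system \cite{FKAS,Kelly}. The variable $Q$ is Poisson with mean
$a$, conditioned to be at most $K$. Given $Q$, the parked EVs are i.i.d.; their
data have the $B$-biased law, and their elapsed stays are uniform on $(0,B)$.
Hence $N$ is binomial with parameters $Q$ and $\rho/a$, given $Q$, and
\begin{equation}\label{eq:N}
\Prob(N=k)=\frac{\rho^k}{k!}\sum_{j=0}^{K-k}\frac{(a-\rho)^j}{j!}
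\Bigg/\sum_{j=0}^{K}\frac{a^j}{j!},\qquad 0\le k\le K.
\end{equation}
For $K=\infty$, $N$ is Poisson with mean $\rho$.

\section{Main results}\label{S:results}
We give the bounds first and then show that they cannot be improved. All proofs
are in Section~\ref{S:proofs}.

\subsection{Bounds}
\begin{thm}\label{T:main}
For every law of $(B,D)$, every stationary non-idling schedule and every integer
$k\le M$,
\[
\Prob(N\ge k)\;\le\;\Prob(X\ge k)\;\le\; e\,\Prob(N\ge k).
\]
In particular, if $M$ is an integer, then
$\Prob(N\ge M)\le\Psat\le e\,\Prob(N\ge M)$.
\end{thm}

Suppose that the target is $\Psat\le\varepsilon$, and let $m(\varepsilon)$ be the
least integer $k$ with $\Prob(N\ge k)\le\varepsilon$. Then no integer
$M<m(\varepsilon)$ meets the target, while $M=m(\varepsilon/e)$ always does. Both
numbers depend on $K$, $a$ and $\rho$ only.

Now take $K=B=\infty$ and $M=n$, and charge in order of arrival. Since Poisson
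arrivals see time averages, we obtain the following.

\begin{cor}\label{C:mgn}
In a stationary first-come-first-served $M/G/n$ queue with offered load $\rho<n$,
\[
\sum_{k\ge n}e^{-\rho}\frac{\rho^k}{k!}\;\le\;\Prob(\text{an arrival waits})
\;\le\; e\sum_{k\ge n}e^{-\rho}\frac{\rho^k}{k!}.
\]
The same bounds apply to the $M/M/n$ queue. Hence the ratio of the delay
probability to the Erlang C formula lies in $[1/e,e]$.
\end{cor}

No moment of the service time beyond the first is needed.

The uncontrolled load also gives bounds for the performance measure of
\cite{ANVZ}, the probability $P_s$ that an admitted EV leaves fully charged.

\begin{prop}\label{P:success}
Consider equal sharing, and put
\[
\ell=\frac{\E[(N-M)^+]}{\E[N]},\qquad
\alpha=\frac{\E[B\ind{D\ge B}]}{\E[B\wedge D]}.
\]
The fraction $L=1-\E[X]/\E[N]$ of energy lost through the power limit satisfies
$\alpha\ell\le L\le\ell$. If $D$ is exponential and independent of $B$, then
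\[
\Prob(D\le B)\,(1-\ell)\;\le\;P_s\;\le\;\Prob(D\le B)\,(1-\alpha\ell).
\]
\end{prop}

The upper bound of \cite{ANVZ} is $\Prob(D\le B)$. In the numerical examples
there, $B$ and $D$ are independent exponentials with the same mean. Then
$\alpha=1/2$, so the gap to that bound is determined within a factor $2$ for all
$\lambda$, $K$ and $M$.

\subsection{Several lots and unequal chargers}\label{S:feeder}
Consider lots $i=1,\ldots,I$ with independent Poisson arrivals, $K_i$ spaces and
their own distributions. Each EV has a weight $w\in(0,\bar w_i]$, and the triples
$(B,D,w)$ are i.i.d.\ within a lot. The only constraint is that the weighted sum
of the rates is at most $M$. A weight can stand for the rating of a charger. It
can also include the resistance between the lot and the substation: on a line,
the voltage limit of the linearized Distflow model is a constraint of this form
\cite{AVZnet}.

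Define $U$, $N$ and $X$ as before, counting each EV with its weight. Non-idling
again means that $X=\min\{U,M\}$. The law of $N$ depends on lot $i$ only through
$K_i$, its parking load, and the measure $\lambda_i\E[(B\wedge D)\ind{w\in\cdot}]$.
Put $b_i=\bar w_i$ if $K_i=\infty$ and $b_i=K_i\bar w_i$ otherwise, and let
$b=\max_ib_i$.

\begin{thm}\label{T:feeder}
For every stationary non-idling schedule and every real $x\le M$,
\[
\Prob(N\ge x)\;\le\;\Prob(X\ge x)\;\le\; e\,\Prob(N\ge x-12b).
\]
\end{thm}

The constants do not depend on the number of lots. For a street of homes with one
charger each, or for lots without a space limit, the shift is the load of twelve
chargers of the largest weight.

\subsection{The critical regime}
Fix $p\in(0,1)$, $\beta\in\R$ and $\kappa\in\R\cup\{\infty\}$. In the
$n^{\text{th}}$ system, a single lot as in Section~\ref{S:model}, let
\[
a=n,\qquad \rho=pn,\qquad K=\lfloor n+\kappa\sqrt n\rfloor,\qquad
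M=\lfloor pn+\beta\sqrt n\rfloor .
\]
Up to a rescaling of $n$, this is the diffusion regime of \cite{ANVZ}. Let
$\underline P_n$ and $\overline P_n$ be the infimum and the supremum of $\Psat$
over all $\lambda$ and all laws of $(B,D)$ with these two loads, and over all
stationary non-idling schedules.

Let $Y$ be a standard normal variable conditioned on $Y\le\kappa$, let $G$ be an
independent standard normal variable, and put
\[
Z=pY+\sqrt{p(1-p)}\,G .
\]
The map $z\mapsto\E[Z\mid Z\ge z]$ increases continuously and strictly from
$\E[Z]$ to $\infty$. If $\beta>\E[Z]$, define $z_\beta$ by
\[
\E[Z\mid Z\ge z_\beta]=\beta ,
\]
and otherwise put $z_\beta=-\infty$.

\begin{thm}\label{T:range}
As $n\to\infty$,
\[
\underline P_n\to\Prob(Z\ge\beta),\qquad \overline P_n\to\Prob(Z\ge z_\beta).
\]
The limits are the same if only non-anticipating schedules are allowed. For
$\kappa=\infty$, the ratio of the second limit to the first tends to $e$ as
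$\beta\to\infty$. Hence the constant $e$ in Theorem~\ref{T:main} cannot be
lowered.
\end{thm}

Let $z$ be the $(1-\varepsilon)$-quantile of $Z$. By the theorem, the least
safety factor that asymptotically guarantees $\Psat\le\varepsilon$ for all
distributions and all non-idling schedules is the expected shortfall
$\beta=\E[Z\mid Z\ge z]$. In risk analysis, $\Prob(Z\ge z_\beta)$ is known as a
buffered probability of exceedance \cite{MU}.

\subsection{Spaces and power as investments}
Now let $B$ and $D$ be independent exponentials with rates $\mu$ and $\nu$, and
let one lot use equal sharing. Let $T(K,M)$ be the rate at which fully charged
EVs leave, for integer $K\ge0$ and real $M\ge0$.

\begin{prop}\label{P:invest}
The function $T$ is nondecreasing and concave in each variable separately.
Moreover, $T(K+1,M)-T(K,M)$ is nondecreasing in $M$.
\end{prop}

Thus each resource has diminishing returns and raises the value of the other. For
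unlimited power, concavity in $K$ is Messerli's theorem on the Erlang loss
formula \cite{Messerli}. For unlimited spaces, concavity in integer $M$
corresponds to a result of \cite{APS} on queues with abandonment.

\subsection{Numerical evaluation and discussion}
The table shows the two limits of Theorem~\ref{T:range} for $\kappa=\infty$,
where $Z$ is normal with variance $p$.
\begin{center}
\begin{tabular}{c|ccc}
$\beta/\sqrt p$ & smallest $\Psat$ & largest $\Psat$ & ratio\\ \hline
1 & 0.159 & 0.381 & 2.4\\
2 & 0.0228 & 0.0580 & 2.5\\
3 & 0.00135 & 0.00353 & 2.6
\end{tabular}
\end{center}
For a target of one percent, a large lot needs at least about
$\rho+2.33\sqrt\rho$ units of power, and about $\rho+2.67\sqrt\rho$ units always
suffice. Complete knowledge of the distributions and a free choice of non-idling
schedule are therefore worth about $0.34\sqrt\rho$ units at most.

\section{Proofs}\label{S:proofs}

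\subsection{The bounds for one lot}
The first lemma covers the weighted model of Section~\ref{S:feeder}, and hence
also one lot with $w=1$.

\begin{lem}\label{L:balance}
We have $U\ge N$, and $\E[(X-t)^+]\le\E[(N-t)^+]$ for all $t\in\R$. Consequently,
for all $x\in\R$ and $s>0$,
\begin{equation}\label{eq:markov}
\Prob(X\ge x)\le \frac1s\,\E[(N-x+s)^+].
\end{equation}
\end{lem}

\begin{proof}
An EV that arrived less than $B\wedge D$ time units ago is still parked, and it
has received less than $D$. Hence $U\ge N$, and $X\wedge t\ge N\wedge t$ for
$t\le M$.

Over its whole stay, an EV contributes at most $w(B\wedge D)$ to the time
integral of $X$, and exactly $w(B\wedge D)$ to that of $N$. By Campbell's formula
for stationary marked point processes, $\E[X]\le\E[N]<\infty$. For $t\le M$ we
get
\[
\E[(X-t)^+]=\E[X]-\E[X\wedge t]\le\E[N]-\E[N\wedge t]=\E[(N-t)^+].
\]
For $t>M$ the left side is zero. Finally, $s\ind{X\ge x}\le(X-x+s)^+$.
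\end{proof}

The inequality $U\ge N$ gives the lower bounds in Theorems~\ref{T:main}
and~\ref{T:feeder}.

\begin{proof}[Proof of Theorem~\ref{T:main}]
We may assume that $1\le k\le K$. Partial sums, tail sums and termwise products
of log-concave sequences are log-concave. Hence the sequence \eqref{eq:N} is
log-concave, as is the Poisson sequence, and so is $t_j=\Prob(N\ge j)$,
$j\in\mathbb Z$.

Put $r=t_{k+1}/t_k$. Then $r<1$, because $\Prob(N=k)>0$. If $r=0$, then
\eqref{eq:markov} with $s=1$ gives $\Prob(X\ge k)\le t_k$. Otherwise
log-concavity gives $t_j\le t_kr^{j-k}$ for all $j\in\mathbb Z$. For an integer
$s\ge1$, \eqref{eq:markov} then yields
\[
\Prob(X\ge k)\le\frac1s\sum_{j\ge k-s+1}t_j\le\frac{t_k}{s(1-r)r^{s-1}} .
\]
Choose $s$ such that $\frac1{s+1}<1-r\le\frac1s$. The function
$y\mapsto sy(1-y)^{s-1}$ increases on $[0,1/s]$. The denominator is therefore at
least $(s/(s+1))^s>1/e$.
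\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:success}]
Since $X\ge N\wedge M$, we have $L\le\ell$.

Let $N_0$ count the parked EVs with $D\ge B$. These EVs are counted in $N$ and in
$U$ throughout their stay. The insensitivity theorem gives
$\E[N_0\mid N]=\alpha N$. Each of these EVs loses energy at rate $(1-M/U)^+$,
and every other EV receives at most $B\wedge D$. By Campbell's formula and
$U\ge N$,
\[
\E[N]-\E[X]\ge\E[N_0(1-M/U)^+]\ge\E[N_0(1-M/N)^+]=\alpha\,\E[(N-M)^+],
\]
where the products are read as zero when $N_0=0$.

Let $D$ be exponential with rate $\nu$ and independent of $B$, and let $\gamma$
be the admission rate. Batteries become full with intensity $\nu X(t)$, so
$\gamma P_s=\nu\E[X]$. Also
$\gamma\Prob(D\le B)=\gamma\nu\E[B\wedge D]=\nu\E[N]$. Hence
$P_s=\Prob(D\le B)(1-L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:feeder}}
Here $N$ need not be log-concave. We combine an exponential change of measure
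with the Berry--Esseen theorem, a method used by Talagrand \cite{Talagrand}.

Scale so that $b=1$. Then $N$ is a sum of independent variables with values in
$[0,1]$ and an independent compound Poisson variable with jumps in $[0,1]$. Let
$\Lambda(\theta)=\log\E[e^{\theta N}]$ and
$d\Prob_\theta=e^{\theta N-\Lambda(\theta)}d\Prob$. Under $\Prob_\theta$, the
variable $N$ has the same form, with mean $\Lambda'(\theta)$ and variance
$\sigma_\theta^2=\Lambda''(\theta)$. The third absolute central moment of a
$[0,1]$-valued variable is at most its variance. Therefore
\begin{equation}\label{eq:BE}
|\Lambda'''|\le\Lambda'',\qquad
\sup_t\big|\Prob_\theta(N-\Lambda'(\theta)\le t)-\Prob(\sigma_\theta G\le t)\big|
\le\frac{0.56}{\sigma_\theta}.
\end{equation}
The second bound is the Berry--Esseen inequality for independent summands, with
the constant of \cite{Shevtsova}. Both bounds pass to the compound Poisson part,
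which is a limit of sums of $[0,1]$-valued variables.

Take $x$ with $\E[N]\le x<\operatorname{ess\,sup}N$, and let $\theta\ge0$ solve
$\Lambda'(\theta)=x$. We claim that
\begin{equation}\label{eq:H}
H:=\E\big[(1+\theta(N-x))^+\big]\le e\,\Prob(N\ge x-12).
\end{equation}
This proves the theorem for such $x$, since $\Prob(X\ge x)\le H$ by
\eqref{eq:markov}, or trivially if $\theta=0$. At $x=\E[N]$ we have $H=1$, which
settles all smaller $x$. The case $x=\operatorname{ess\,sup}N$ follows by a limit
from below. For larger $x$, \eqref{eq:markov} gives $\Prob(X\ge x)=0$.

Write $\sigma=\sigma_\theta$, $W=N-x$, and
$\Lambda^*=\theta x-\Lambda(\theta)=\sup_\vartheta(\vartheta x-\Lambda(\vartheta))$.
Put
\[
\psi(u)=(1+u)^+e^{-u},\qquad \chi(y)=e^{-\theta y^+}\ind{y\ge-12}.
\]
Both functions are unimodal with values in $[0,1]$, and
\begin{equation}\label{eq:tilt}
H=e^{-\Lambda^*}\E_\theta[\psi(\theta W)],\qquad
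\Prob(N\ge x-12)\ge e^{-\Lambda^*}\E_\theta[\chi(W)].
\end{equation}

\emph{Case 1: $\sigma\ge4$.} We first check that
\begin{equation}\label{eq:psi}
\int_{-t}^t\psi(u)\,du\le e\,(1-e^{-t}),\qquad t>0.
\end{equation}
For $t\ge1$ the left side equals $e-(2+t)e^{-t}$, and $2+t>e$. For $u\in[0,1]$ we
have $\psi(u)+\psi(-u)=2(\cosh u-u\sinh u)\le2-u^2$. So for $t\le1$ the left side
is at most $t(2-t^2/3)$, while the right side is at least $et(1-t/2+t^2/8)$. The
difference is $t$ times the quadratic $(e-2)-et/2+(e/8+1/3)t^2$, which has
negative discriminant. This proves \eqref{eq:psi}.

Let $\Theta=\E[e^{-\theta\sigma G}\ind{G\ge0}]$. A centered normal law is a
mixture of uniform laws on intervals $[-t,t]$. Hence \eqref{eq:psi} gives
$\E[\psi(\theta\sigma G)]\le e\Theta$; for $\theta=0$ this reads $1\le e/2$.

The upper level sets of a unimodal function are intervals. By \eqref{eq:BE},
replacing $W$ by $\sigma G$ changes each expectation in \eqref{eq:tilt} by at
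most $1.12/\sigma$. Moreover, $\sigma\Prob(-12\le\sigma G<0)$ increases with
$\sigma$ and exceeds $1.99$ at $\sigma=4$. Thus
\[
\E_\theta[\psi(\theta W)]\le e\Theta+\frac{1.12}{\sigma},\qquad
\E_\theta[\chi(W)]\ge\Theta+\frac{1.99-1.12}{\sigma},
\]
and \eqref{eq:H} follows.

\emph{Case 2: $\sigma<4$.} Let $y=\max\{\E[N],x-6\}$, and let
$\vartheta\in[0,\theta]$ solve $\Lambda'(\vartheta)=y$. The first bound in
\eqref{eq:BE} gives $\sigma_\vartheta^2\le\sigma^2+(x-y)\le22$. By Chebyshev's
inequality, $\Prob_\vartheta(|N-y|<6)\ge14/36>1/e$. Either $\vartheta=0$ or
$y+6=x$, so $\vartheta(y+6)=\vartheta x$. Hence
\[
\Prob(N\ge x-12)\ge\Prob(|N-y|<6)\ge e^{\Lambda(\vartheta)-\vartheta x-1}
\ge e^{-\Lambda^*-1}\ge H/e .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{T:range}}
Write $\hat N=(N-pn)/\sqrt n$ and $\beta_n=(M-pn)/\sqrt n\to\beta$. Recall that
$Q$ is a Poisson variable conditioned on an event whose probability stays away
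from zero, and that $N$ is binomial given $Q$. The central limit theorem gives
$\hat N\Rightarrow Z$, with bounded second moments.

We always have $\Psat\ge\Prob(N\ge M)$. Equality holds when $D=B$ with
probability $p$, independently of $B$, and $D=0$ otherwise, because then $U=N$.
This gives the limit of $\underline P_n$. If $z_\beta$ is finite, then
$z_\beta<\beta$, and \eqref{eq:markov} with $s=(\beta_n-z_\beta)\sqrt n$ gives
\[
\limsup_n\overline P_n\le\frac{\E[(Z-z_\beta)^+]}{\beta-z_\beta}=\Prob(Z\ge z_\beta).
\]
If $z_\beta=-\infty$, this bound is trivial. For the ratio of the limits, note
that $g(z)=\E[G\mid G\ge z]$ equals $z+1/z+o(1/z)$ as $z\to\infty$. Hence
$\Prob(G\ge z)/\Prob(G\ge g(z))\to e$.

Fix $z\in(z_\beta,\beta)$, so that
\begin{equation}\label{eq:drift}
\E[(Z-\beta)\ind{Z\ge z}]>0 .
\end{equation}
It remains to show that non-anticipating schedules can bring $\liminf_n\Psat$
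arbitrarily close to $\Prob(Z\ge z)$, or above it.

The idea is to save the energy that is withheld while $\hat N>\beta$, and to
spend it on keeping the lot saturated while $z\le\hat N<\beta$. The savings are
held as a delay of a group of EVs. Once this group is overdue, a non-idling
schedule must serve it. The group is so large, however, that serving it causes a
brief overload, during which almost all of the delay can be passed to the next
group.

\medskip\noindent\emph{Step 1: the traffic.}
Let $\lambda=n$, let $B$ be exponential with mean $1$, and put
$\epsilon=n^{-0.1}$ and $p_n=p-\epsilon$. With probability $p_n$, independently
of $B$, an EV is \emph{rigid} and has $D=B$. Among the other EVs with $2<B<3$,
some are chosen independently to be \emph{flexible} and have $D=1$, so that an EV
is flexible with probability $\epsilon$. This is possible for large $n$. All
remaining EVs have $D=0$. Then $a=n$ and $\rho=pn$. A rigid EV is uncharged
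throughout its stay, so withholding power from it does not affect $U$.

The blocking probability is $O(n^{-1/2})$. So the number of admissions in $(s,t]$
is $n(t-s)+O_P(\sqrt n)$, uniformly on bounded intervals. The data of successive
admitted EVs are i.i.d. By Kolmogorov's inequality, the number of flexible EVs
admitted in $(s,t]$ is
\begin{equation}\label{eq:flex}
n^{0.9}(t-s)+O_P(n^{0.45}),
\end{equation}
again uniformly on bounded intervals.

The process $Q$ is a stationary $M/M/K/K$ queue. Hence $(Q(\cdot)-n)/\sqrt n$
converges to a stationary Ornstein--Uhlenbeck process $Y(\cdot)$, reflected at
$\kappa$ if $\kappa$ is finite \cite{PTW}. Let $V_n(t)$ be the number of parked
rigid EVs minus $p_nQ(t)$. Then $V_n(t)+\int_0^tV_n(s)\,ds$ is a martingale with
bounded jumps. Its predictable variation is $2p(1-p)nt+o_P(n)$, and its
predictable covariation with the martingales driving $Q$ is
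$\int_0^tV_n(s)\,ds=o_P(n)$. By the martingale central limit theorem,
$V_n/\sqrt n$ converges, jointly with the scaled $Q$, to an independent
stationary Ornstein--Uhlenbeck process $V(\cdot)$ of variance $p(1-p)$. Together
with \eqref{eq:flex}, this gives
\[
\hat N(\cdot)\Rightarrow Z(\cdot):=pY(\cdot)+V(\cdot).
\]
The limit is continuous, stationary and mixing, and its marginal law is that of
$Z$.

For $h\in(0,1)$, define the savings and the cost of the cell $[jh,(j+1)h)$ by
\[
s_j=\int_{jh}^{(j+1)h}(Z(t)-\beta)^+dt,\qquad
c_j=\ind{Z(jh)\ge z}\int_{jh}^{(j+1)h}(\beta-Z(t))^+dt .
\]
Define $s_j^n$ and $c_j^n$ in the same way from $\hat N$ and $\beta_n$. As
$h\to0$, the ratio $\E[s_0-c_0]/h$ tends to the left side of \eqref{eq:drift}.
Fix $h$ with $\E[s_0-c_0]>0$.

\medskip\noindent\emph{Step 2: the schedule.}
Fix an integer $J$ and put
\[
m=\lceil n^{0.6}\rceil,\qquad \eta=n^{-0.05},\qquad \delta=n^{-0.2}.
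\]
Cut time into blocks of $J$ cells, with an independent uniform phase. The rule
below is used in every block. Since the lot empties infinitely often, this
defines a stationary schedule. We describe it on the block $[0,Jh)$.

For $1\le j<J$, let $\cG_j$ consist of the first $m$ flexible EVs admitted in
$(jh-1-\delta,\,jh-1]$, or of all of them if there are fewer. At full rate, they
would finish in $(jh-\delta,jh]$. Let $\cG_0$ and $\cG_J$ be empty.

Cell $j$ begins with a \emph{hold} if $\hat N(jh)\ge z$ and $\cG_j$ consists of
$m$ uncharged EVs. The hold ends when one of these EVs is full, or at time
$(j+1)h-2\eta$, whichever comes first.

A non-idling schedule must withhold the amount $(U-M)^+$ from the full rates. In
cell $j$ we take it from the following groups of uncharged EVs, in order. Within
a group we take it evenly, and we pass to the next group only when all rates in
the current one are zero.
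\begin{enumerate}
\item The group $\cG_j$, but only during the hold.
\item The group $\cG_{j+1}$, but only before time $(j+1)h-\delta$, and only until
each of its EVs has been denied a total of $\eta$.
\item The rigid EVs.
\item All other EVs.
\end{enumerate}
This schedule is non-idling and non-anticipating.

\medskip\noindent\emph{Step 3: the savings.}
By Step 1, the following hold with probability tending to one. Each $\cG_j$ with
$1\le j<J$ has $m$ members. Fewer than $M$ flexible EVs are parked at every time
in $[-3,Jh]$. Finally, $\sup_{[0,Jh]}|N-M|\le m$, since this supremum is
$O_P(\sqrt n)$. We work on this event.

The fourth group is then not used during $[-3,Jh]$. Let $d_j\le\eta$ be the
energy denied to each EV of $\cG_j$ in cell $j-1$, with $d_0=0$. At time $jh$,
each EV of $\cG_j$ has a remaining demand between $d_j-\delta$ and $d_j$. After
the hold it is charged at full rate, so it is full by time $(j+1)h-\eta$, while
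still parked. The same is true of any EVs from the groups of earlier blocks that
are still parked. Hence, for $jh\le t\le(j+1)h-\delta$,
\[
U(t)=N(t)+\text{(number of uncharged EVs in $\cG_j$)} .
\]

During a hold, $U=N+m\ge M$, so the lot is saturated. Each EV of $\cG_j$ then has
rate $(M-N)^+/m$, and it receives at most $\sqrt n\,c_j^n/m$ during the hold. Put
$y_j=md_j/\sqrt n$. It follows that
\begin{equation}\label{eq:hold}
\hat N(jh)\ge z\ \text{ and }\ y_j>c_j^n+m\delta/\sqrt n
\quad\Longrightarrow\quad\text{the hold lasts for a time }h-2\eta .
\end{equation}

Now let $0\le j\le J-2$. After the hold, or from time $jh$ if there is none, all
EVs of $\cG_j$ stay uncharged for a further time $\tau$, where
\[
(d_j-\delta-\sqrt n\,c_j^n/m)^+\le\tau\le\eta .
\]
For $j=0$ we set $\tau=0$. Suppose that the cap $\eta$ on $d_{j+1}$ is not
reached. During this interval $U-M=m+N-M$, so each EV of $\cG_{j+1}$ is denied
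power at rate at least $1-O_P(\sqrt n/m)$. At all other times in
$[jh,(j+1)h-\delta)$, it is denied power at rate at least $(N-M)^+/m$. Adding the
two contributions, and allowing for the cap, we find
\[
y_{j+1}\ge\min\Big\{\frac{m\eta}{\sqrt n},\;
y_j+s_j^n-c_j^n-\frac{m\delta}{\sqrt n}-O_P(\eta)\Big\}.
\]
Here $m\eta/\sqrt n\to\infty$ and $m\delta/\sqrt n\to0$, and the $s_j^n$ and
$c_j^n$ are tight. By induction,
\begin{equation}\label{eq:savings}
y_j\ge\sum_{i<j}(s_i^n-c_i^n)-o_P(1),\qquad 1\le j<J .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Because the phase is uniform, $\Psat$ is the expected fraction of a block during
which the lot is saturated. We combine \eqref{eq:hold} and \eqref{eq:savings}
with the convergence in Step 1. Since $\Prob(Z=z)=0$, we get
\[
\liminf_n\Psat\ge\frac1J\sum_{j=1}^{J-1}
\Prob\Big(Z(jh)>z,\ \sum_{i<j}(s_i-c_i)>c_j\Big).
\]
By the ergodic theorem, the inner sum tends to infinity almost surely as
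$j\to\infty$, while the law of $c_j$ does not depend on $j$. So the right side
tends to $\Prob(Z\ge z)$ as $J\to\infty$. Letting $z\downarrow z_\beta$ completes
the proof.\qed

\subsection{Proof of Proposition~\ref{P:invest}}
We have $T=\mu\E[Q-U]$. The Markov chain $(Q,U)$ is the same for every non-idling
rule that uses only the current states of the spaces.

\emph{Dependence on $K$.} Number the spaces $1,2,\ldots$. Let an arrival take the
free space with the lowest number, and hand out power in the order of the
numbers. For every $K$, the first $K$ spaces then form the system $(K,M)$. Denote
its state by $(Q_K,U_K)$. Given the path of these spaces, space $K+1$ is a Markov
chain on the ordered states empty, uncharged, charged. It is reset to empty at
rate $\mu$, and its two upward rates are
\begin{equation}\label{eq:rates}
\lambda\ind{Q_K(t)=K}\qquad\text{and}\qquad\nu\min\{1,(M-U_K(t))^+\}.
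\end{equation}
The increment $T(K+1,M)-T(K,M)$ is $\mu$ times the probability that this space is
charged. By using common resets and thinning the upward jumps, we see that this
probability is nondecreasing in both rate functions.

The rates \eqref{eq:rates} are pathwise nonincreasing in $K$, so $T$ is concave
in $K$. If $M$ is raised, the two chains $(Q_K,U_K)$ can be coupled so that $Q_K$
is unchanged and $U_K$ is not larger. So the increment is nondecreasing in $M$.
Since the increments are nonnegative and $T(0,M)=0$, $T$ is nondecreasing in both
variables.

\emph{Concavity in $M$.} Fix $K\ge1$ and uniformize the chain. With probabilities
that depend on $q$ only, a step from $(q,u)$ is an admission, a departure, a
charging step or a null step. A charging step lowers $u$ by one with probability
$x_u=\min\{u,M\}/K$. Let $f_k(q,u,M)$ be the expected value of $U$ after $k$
steps. Write $\Delta(u)=f_k(u)-f_k(u-1)$ and $\Gamma(u)=\Delta(u)-\Delta(u-1)$.
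We show by induction that
\[
\Delta\ge0,\qquad\Gamma\ge0,\qquad\Delta\text{ is nonincreasing in }M,\qquad
f_k\text{ is convex in }M.
\]
This holds for $f_0=u$, and admissions and null steps preserve it. A departure
replaces $\Delta(u)$ and $\Gamma(u)$ by
\[
\tfrac{u-1}{q}\Delta(u-1)+\tfrac{q-u}{q}\Delta(u),\qquad
\tfrac{u-2}{q}\Gamma(u-1)+\tfrac{q-u}{q}\Gamma(u),
\]
evaluated at $q-1$, and so it preserves all four properties. Here and below,
undefined terms have coefficient zero. A charging step replaces $\Delta(u)$ and
$\Gamma(u+1)$ by
\begin{gather*}
(1-x_u)\Delta(u)+x_{u-1}\Delta(u-1),\\
(1-x_{u+1})\Gamma(u+1)+x_{u-1}\Gamma(u)+(2x_u-x_{u+1}-x_{u-1})\Delta(u).
\end{gather*}
Both are nonnegative. The first is nonincreasing in $M$, because $x_u-x_{u-1}$ and
$x_{u-1}$ are nondecreasing in $M$ and $\Delta(u)\ge\Delta(u-1)\ge0$.

Finally, a charging step replaces $f_k(u)$ by $f_k(u)-x_u\Delta(u)$. Let a bar
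denote the average over two values of $M$. Since $x_u$ is concave in $M$ and
$\Delta\ge0$, the new value at their midpoint is at most
$(1-\bar x_u)f_k(u)+\bar x_uf_k(u-1)$, evaluated at the midpoint. By convexity,
this is at most $\bar f_k(u)-\bar x_u\bar\Delta(u)$. As $x_u$ and $\Delta(u)$ move
in opposite directions with $M$, we have
$\bar x_u\bar\Delta(u)\ge\overline{x_u\Delta(u)}$. This proves midpoint
convexity, and hence convexity, since $f_k$ is continuous in $M$. Letting
$k\to\infty$ shows that $\E[U]$ is convex in $M$, so $T$ is concave in $M$.\qed

\section{Discussion and extensions}
Lemma~\ref{L:balance} does not use Poisson arrivals or independence. It holds for
every stationary stream of admitted EVs with $\E[N]<\infty$. This includes a
daily cycle observed at a uniformly chosen time. The bound \eqref{eq:markov}
therefore remains available for such traffic, although the factor $e$ needs a
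condition on the shape of the law of $N$.

Three questions remain open. First, Theorem~\ref{T:range} encloses the limiting
saturation probability of the Markovian model of \cite{ANVZ}, but it does not
give the invariant distribution of the diffusion derived there. Second, the
schedules that approach the factor $e$ are designed to be bad. For the
first-come-first-served $M/G/n$ queue, the best constant in
Corollary~\ref{C:mgn} is at least $2$, as one sees by letting $\rho\uparrow n$
and then $n\to\infty$. We do not know whether it equals $2$. Third,
Theorem~\ref{T:feeder} covers a single constraint. In a branching grid, energy
withheld because of one constraint can later saturate another, so a two-sided
bound may require some fairness of the schedule.

\end{document}
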